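\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\begin{frontmatter}

\title{Adaptive Control of Linearized Traffic Flow Models with Linear Disturbance Gain: Fixed-Time with Exact Kernels, Exponential with Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Driver response is hard to calibrate, so a freeway controller has to work with an uncertain model and noisy data. We consider the linearized Aw--Rascle--Zhang (ARZ) model and, more generally, linear hyperbolic systems with $n$ downstream waves and one actuated upstream wave. The speeds, couplings and boundary coefficients are unknown within known bounds, and only the upstream wave at the inlet is measured. Given a bound $T$ on the round-trip time, we construct an adaptive controller that evaluates one gain kernel per period $9T$. With exact kernels, the $L^2$ norm of the state after time $9T$ is at most a constant times the $L^2$ norm of the disturbances over the last $18T$ time units. In particular, the undisturbed state vanishes in fixed time. With a sufficiently small kernel error $\E$, the disturbance gain remains linear and the effect of the initial state shrinks by a factor $O(\E)$ per period. DeepONets of any accuracy $\E>0$ exist for compact families of continuous coefficients without outlet reflection. For the ARZ-type cascade, we also show that the best achievable noise gain is exponential in the bound on the unknown coupling.
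\end{abstract}

\end{frontmatter}

\section{Introduction}
In congested traffic, small speed fluctuations travel upstream as stop-and-go waves. A standard description is the ARZ model \citep{aw,zhang}. When its parameters are known, backstepping brings the linearized model to rest in finite time \citep{vazquez,yu}, and the same holds for systems with several downstream waves \citep{dimeglio}, such as two-class traffic \citep{burkhardt}. Parameters such as the relaxation time are rarely known, however. Adaptive backstepping handles unknown functional coefficients, also from boundary measurements \citep{bernard,anfinsen,yu}, and an unknown speed in a scalar equation \citep{holta}. These designs give asymptotic convergence, and they recompute a gain kernel whenever the estimate changes.

Neural operators (NO) reduce the cost of this computation. They were introduced to backstepping by \citet{bhan} and to adaptive backstepping by \citet{lamarque}; a local result for nonlinear Volterra equations is due to \citet{krstic26}. Our starting point is the main theorem of \citet{lyu} for the linearized ARZ model, and its version for general $2\times2$ couplings in \citet{lv}. These theorems assume known speeds, measurement of the whole state, no disturbances and a sufficiently accurate NO. They give convergence to zero, with no rate, and an estimate
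\begin{equation}\label{eq:old}
S(t)\le C\,S(0)\,e^{C S(0)},
\end{equation}
where $S$ is the sum of the squared norms of the state, the identifier state and the parameter error.

More is known for finitely many unknown constants. Triggered least squares \citep{karafyllis} yields finite-time identification and exponential regulation of hyperbolic plants from noise-free data \citep{wangkrstic,wangdiagne}. For finite-dimensional discrete-time plants, \citet{miller} obtains exponential stability with a linear noise gain. We know of no earlier adaptive design for hyperbolic systems with unknown functional coefficients that has both a fixed settling time and a linear disturbance gain.

This paper makes three contributions. First, with exact kernels, we replace \eqref{eq:old} by
\[
\|w(t)\|\le C\,\one_{[0,9T)}(t)\|w(0)\|+C\|d\|_{L^2((t-18T)^+,\,t)} .
\]
Here $w$ is the state, $d$ collects in-domain, boundary and sensor disturbances, and $T$ bounds the round-trip time. The controller uses one boundary sensor and a priori bounds. It does not know the speeds, the couplings, the reflection coefficients or the sign of the input gain, and the couplings need only be bounded and measurable. Second, with a kernel error $\E$ below a threshold, the gain remains linear and the decay is exponential with rate $(9T)^{-1}\ln(1/(C\E))$. Both statements are part of Theorem~\ref{th:main}. Third, for the plant class of \citet{lyu}, our noise gain is at most exponential in the coupling bound, and no stabilizing deterministic controller with the same sensor avoids exponential growth (Proposition~\ref{prop:sharp}).

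The controller is not the passive-identifier controller of \citet{lyu}. In each period it listens, probes, fits a model and then applies a correction. Excitation that scales with the state goes back at least to \citet{kreisselmeier}. The new step is to shape the \emph{spectrum} of the probe after the measured signal. A noisy experiment cannot determine an unknown function accurately, but this probe determines it well enough at the frequencies that the correction will use.

\emph{Notation.} We write $\|\cdot\|$ for the $L^2$ norm, over $(0,1)$ for states and over $\R$ for signals, and $\|\cdot\|_I$ for the $L^2$ norm over a time interval $I$. The unit mass at $s$ is $\delta_s$, convolution in time is $*$, and $\|\cdot\|_{\TV}$ is the total variation norm of a measure. We use $\|K*g\|\le\|K\|_{\TV}\|g\|$, and the same inequality in the supremum norm, without comment.

\section{Nominal Adaptive Design for Linearized ARZ Traffic}\label{sec:design}
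On a road of unit length, the density $\rho_1$ and the speed $v_1$ satisfy
\begin{align*}
\partial_t\rho_1+\partial_x(\rho_1v_1)&=0,\\
(\partial_t+v_1\partial_x)(v_1-V(\rho_1))&=(V(\rho_1)-v_1)/\tau,
\end{align*}
where $V$ is the equilibrium speed and $\tau$ the relaxation time. The inflow is $\rho^*v^*$, with $v^*=V(\rho^*)$, and the outlet speed is $v^*+U(t)$. In congestion, $\lambda=v^*$ and $\mu=-\rho^*V'(\rho^*)-v^*$ are positive. In the variables $v=v_1-v^*$ and $u=v-V'(\rho^*)(\rho_1-\rho^*)$, the linearization is
\begin{equation}\label{eq:arz}
\begin{aligned}
u_t+\lambda u_x&=-u/\tau,& u(0,t)&=rv(0,t),\\
v_t-\mu v_x&=-u/\tau,& v(1,t)&=U(t),
\end{aligned}
\end{equation}
with $r=-\mu/\lambda$. Multiplying $u$ by $e^{x/(\tau\lambda)}$ gives the cascade
\begin{equation}\label{eq:cascade}
\begin{aligned}
u_t+\lambda u_x&=0,& u(0,t)&=rv(0,t),\\
v_t-\mu v_x&=c(x)u,& v(1,t)&=U(t),
\end{aligned}
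\end{equation}
with $c(x)=-\tau^{-1}e^{-x/(\tau\lambda)}$. \citet{lyu} study \eqref{eq:cascade} for a general unknown $c\in C^1$ with a known bound $\bar c$.

We treat a class that contains \eqref{eq:arz}, \eqref{eq:cascade} and the plants of \citet{lv}. Let $w=(u,v)\in\R^n\times\R$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n,-\mu)$, and consider
\begin{align}
w_t+\Lambda(x)w_x&=\Sigma(x)w+f(x,t),\label{eq:p1}\\
u(0,t)&=r\,v(0,t)+d_0(t),\label{eq:p2}\\
v(1,t)&=q^\top u(1,t)+\beta U(t)+d_1(t),\label{eq:p3}\\
y(t)&=v(0,t)+\nu(t).\label{eq:p4}
\end{align}
Only $y$ is measured. In \eqref{eq:arz} it is the inlet speed deviation. The disturbance $d=(f,d_0,d_1,\nu)$ is locally square integrable, and $\|d\|_I^2=\int_I(\|f\|^2+|d_0|^2+d_1^2+\nu^2)\,dt$.

\begin{assum}\label{as:bounds}
The speeds are $C^1$ and $\Sigma$ is measurable. Numbers $n$, $M\ge1$ and $T>0$ are known such that
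\begin{gather*}
M^{-1}\le\lambda_i(x),\,\mu(x),\,|\beta|\le M,\qquad |\Sigma(x)|,\,|r|,\,|q|\le M,\\
\int_0^1\Big(\frac1{\mu(x)}+\max_i\frac1{\lambda_i(x)}\Big)dx\le T .
\end{gather*}
\end{assum}

For $w(0)\in L^2$ and $U\in L^2_{\rm loc}$ we use the usual solution defined along characteristics \citep{bastin,coron}. It is continuous in $t$ with values in $L^2(0,1)$, and it has locally square integrable traces at each $x$.

In the design and in all proofs we measure time in units of $T$, so that $T=1$. This only changes $M$. The letter $C$ denotes constants that depend only on $n$, $M$ and $T$.

\subsection{An input--output model}
\begin{lem}\label{lem:energy}
\textit{(Growth bound)} For $0\le t-t_0\le9$,
\[
\|w(t)\|+\|y\|_{(t_0,t)}\le C\big(\|w(t_0)\|+\|U\|_{(t_0,t)}+\|d\|_{(t_0,t)}\big).
\]
If $d=0$, the same holds with supremum norms throughout.
\end{lem}
\begin{pf}
Put $\omega=3|r|^2+3|q|^2$ and differentiate
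\[
\int_0^1\Big[(1+\omega x)\sum_{i}\frac{u_i^2}{\lambda_i}+(1+\omega-\omega x)\frac{v^2}{\mu}\Big]dx .
\]
No derivative of a speed appears. The interior terms are at most $C(\|w\|^2+\|f\|^2)$. By \eqref{eq:p2} and \eqref{eq:p3}, the boundary terms are at most $-v(0,t)^2+2|d_0|^2+3\beta^2U^2+3d_1^2$. Gronwall's inequality gives the first claim.

During a time step $\epsilon<1/M$, a backward characteristic is reflected at most once. The integral equations along characteristics therefore have a free term bounded by $C(\|w(t_0)\|_\infty+\|U\|_\infty)$ and an integral operator of norm at most $C\epsilon$ in $L^\infty$. Choose $C\epsilon\le1/2$ and repeat the step. \qed
\end{pf}

For $\sigma>0$ and $\bar b\ge1$, let $\M_*$ be the set of triples $(\theta,b,h)$ in which $\theta$ is a real measure on $[0,1]$ and
\begin{equation}\label{eq:class}
\int e^{-\sigma s}|\theta|(ds)\le\tfrac12,\quad \bar b^{-1}\le|b|\le\bar b,\quad 0\le h\le1 .
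\end{equation}
To a triple we associate $D=\delta_0-\theta$ and $N=b\,\delta_h$. Reducing hyperbolic systems to delay equations is a known technique \citep{auriol}, as is solving them in the $x$ direction \citep{li}. We need a version with uniform constants.

\begin{lem}\label{lem:io}
\textit{(Delay model)} There are $\sigma$ and $\bar b$, depending only on $n,M,T$, such that each plant satisfying Assumption~\ref{as:bounds} has a triple in $\M_*$ with the following properties.

(a) Every solution satisfies
\begin{equation}\label{eq:io}
\|D*y-N*U\|_{(1,9)}\le C\|d\|_{(0,9)} .
\end{equation}
(b) If $U=0$ on $(8,9)$, then
\begin{equation}\label{eq:obs}
\|w(9)\|\le C\big(\|y\|_{(8,9)}+\|d\|_{(0,9)}\big).
\end{equation}
(c) If $q=0$, then $\theta$ has a density bounded by $C$. Among plants with $q=0$ and continuous $\Sigma$, the map $(\Lambda,\Sigma,r,\beta)\mapsto(\theta,b,h)$ is continuous from the supremum norm to $L^1\times\R^2$.
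\end{lem}
\begin{pf}
Let $\phi(x)=\int_0^x\mu^{-1}$ and $h=\phi(1)$. Put $A_{n+1}=0$ and, for $i\le n$,
\[
A_i(x)=\phi(x)+\int_0^x\lambda_i^{-1},\quad
\bar A(x)=\phi(x)+\int_0^x\max_i\lambda_i^{-1}.
\]
Then $0\le A_i'\le\bar A'$ and $\bar A\le1$. Define $B=\Lambda^{-1}\Sigma$, $W(x,t)=w(x,t-\phi(x))$ and $F(x,t)=\Lambda^{-1}f(x,t-\phi(x))$. Integration along characteristics from $x=0$ gives, for $\bar A(x)\le t\le9$,
\begin{multline}\label{eq:char}
W_i(x,t)=W_i(0,t-A_i(x))\\
+\int_0^x(BW+F)_i\big(\xi,\,t-A_i(x)+A_i(\xi)\big)\,d\xi .
\end{multline}
The time argument in the integral lies in $[\bar A(\xi),9]$.

With $r_{n+1}=1$, define a vector of measures $\Phi(x)$ by
\begin{equation}\label{eq:Phi}
\Phi_i(x)=r_i\delta_{A_i(x)}+\int_0^x\delta_{A_i(x)-A_i(\xi)}*(B\Phi)_i(\xi)\,d\xi,
\end{equation}
where integrals of measures are tested against continuous functions. The $j$th term of the series of successive approximations is supported in $[0,\bar A(x)]$ and has total variation at most $C^{j+1}x^j/j!$. Hence $\supp\Phi(x)\subset[0,\bar A(x)]$ and $\|\Phi(x)\|_{\TV}\le C$.

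Let $z=v(0,\cdot)$. The difference $W-\Phi*z$ solves \eqref{eq:char} with the data $(d_0,0)$ at $x=0$. Minkowski's inequality and Gronwall's inequality in $x$ yield
\begin{equation}\label{eq:rep}
\|W(x,\cdot)-\Phi(x)*z\|_{(\bar A(x),9)}\le C\|d\|_{(0,9)} .
\end{equation}

(a) Put $J(x)=\exp\int_x^1B_{n+1,n+1}$ and $\gamma_i=JB_{n+1,i}$. Variation of constants in the last row of \eqref{eq:Phi} gives $\Phi_{n+1}(1)=J(0)\delta_0+\sum_{i\le n}H_i$, where $H_i=\int_0^1\gamma_i\Phi_i\,dx$. By \eqref{eq:Phi} and Fubini's theorem,
\begin{equation}\label{eq:H}
\begin{aligned}
H_i&=r_iG_i(0)+\int_0^1G_i(\xi)*(B\Phi)_i(\xi)\,d\xi,\\
G_i(\xi)&=\int_\xi^1\gamma_i(x)\,\delta_{A_i(x)-A_i(\xi)}\,dx .
\end{aligned}
\end{equation}
For $i\le n$ we have $A_i'\ge1/M$. So $G_i(\xi)$, and hence $H_i$, has a density bounded by $C$. For the same reason, \eqref{eq:Phi} gives
\[
\int e^{-\sigma s}|\Phi_i(1)|(ds)\le Ce^{-\frac\sigma M}+C\int_0^1e^{-\frac{\sigma(1-\xi)}M}d\xi\le\frac C\sigma .
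\]
Set
\[
\theta=J(0)^{-1}\sum_{i\le n}\big(q_i\Phi_i(1)-H_i\big),\qquad b=\beta/J(0).
\]
Then $\int e^{-\sigma s}|\theta|(ds)\le C/\sigma$, with $C$ independent of $\sigma$, so \eqref{eq:class} holds for suitable $\sigma$ and $\bar b$. Also $\Phi_{n+1}(1)-\sum_{i\le n}q_i\Phi_i(1)=J(0)D$. Insert \eqref{eq:rep} at $x=1$ into \eqref{eq:p3} at time $t-h$, and use $y=z+\nu$. This proves \eqref{eq:io}.

(b) Let $Z=\|y\|_{(8,9)}+\|d\|_{(0,9)}$. By \eqref{eq:rep},
\[
\|W(\xi,\cdot)\|_{(8+\bar A(\xi),9)}\le CZ\quad\text{for all }\xi .
\]
We have $w(x,9-h)=W(x,t)$ with $t=9-h+\phi(x)$, and $t\in[8+\bar A(x),9]$ because $\bar A-\phi\le1-h$. For this $t$, the time argument in the integral in \eqref{eq:char} lies in $[8+\bar A(\xi),9]$. Its derivative in $x$ is $-1/\lambda_i$ or $1/\mu$. The same applies to the first term of \eqref{eq:char}, with $\xi=0$. Minkowski's inequality and a change of variable therefore give $\|w(9-h)\|\le CZ$. Lemma~\ref{lem:energy} on $(9-h,9)$ proves \eqref{eq:obs}.

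(c) The density bound follows from that for $H_i$. Let continuous coefficients converge uniformly. Then $b$ and $h$ converge. The density of $G_i(\xi)$ converges boundedly almost everywhere, hence in $L^1$. The measure $\Phi(\xi)$ converges weakly-$*$, term by term in its series. If $G\in L^1$ and a bounded sequence of measures on $[0,1]$ converges weakly-$*$, their convolutions with $G$ converge in $L^1$. This is clear for continuous $G$ of compact support and follows in general by density. Dominated convergence in \eqref{eq:H} now shows that $H_i$ converges in $L^1$. \qed
\end{pf}

\subsection{Probe, identifier and control law}
The controller repeats a cycle of length $9$. We describe one cycle in its local time $t\in[0,9]$ and extend all signals by zero outside it. For a function or measure $g$ of compact support, put
\[
g[j]=\frac14\int e^{-\mathrm i\pi jt/2}g(dt),\qquad j\in\mathbb Z .
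\]
Then $(g_1*g_2)[j]=4g_1[j]g_2[j]$. If $g\in L^2$ is supported in an interval of length $4$, then
\begin{equation}\label{eq:parseval}
\|g\|^2=4\sum_j|g[j]|^2 .
\end{equation}

On $[0,2]$ the controller applies $U=0$ and records
\begin{equation}\label{eq:m}
Y=\one_{[0,2]}\,y,\qquad m_j=\sum_{k\in\mathbb Z}\frac{|Y[k]|}{1+(j-k)^2}.
\end{equation}
The probe is a bounded function whose Fourier coefficients dominate $m_j$. The existence of such functions is the theorem of \citet{dkk}. The following proof is the argument of \citet{nazarov}, applied on a subinterval.

\begin{lem}\label{lem:probe}
\textit{(Probe)} There is a real function $p$, supported in $[2,3]$, such that
\begin{equation}\label{eq:probe}
\|p\|_\infty\le4\|Y\|,\qquad |p[j]|\ge m_j/100\quad(j\in\mathbb Z).
\end{equation}
\end{lem}
\begin{pf}
If $Y=0$, take $p=0$. Otherwise $m_j=m_{-j}>0$, and $\bar m=\|m\|_{\ell^2}\le2\|Y\|$ by Young's inequality. Let $\varphi_j(t)=\cos(\pi jt/2)$ and $\alpha_j=m_j/\bar m$. For a sequence of signs $s$, put $P_s=\sum_{j\ge0}s_j\alpha_j\varphi_j$. Orthogonality on $(0,4)$ gives $\int_2^3P_s^2\le4$.

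Let $\Psi$ be a primitive of $\arctan$. The functional $s\mapsto\int_2^3\Psi(P_s)$ is continuous on the compact product space of sign sequences. Let $P=P_s$ maximize it, and let $\tilde P=P-2s_j\alpha_j\varphi_j$ be obtained by changing one sign. Taylor's formula gives
\[
0\ge-2s_j\alpha_j\int_2^3\varphi_j\arctan P+2\alpha_j^2\int_2^3\frac{\varphi_j^2}{1+P^2+\tilde P^2}.
\]
Since $\int_2^3|\varphi_j|\ge2/\pi$ and $\int_2^3(1+P^2+\tilde P^2)\le9$, the last integral is at least $4/(9\pi^2)$ by Cauchy--Schwarz. Thus $p=\bar m\,\one_{[2,3]}\arctan P$ satisfies $|p[\pm j]|\ge m_j/(9\pi^2)$ and $\|p\|_\infty\le\pi\bar m/2$. \qed
\end{pf}

\begin{rem}
All $L^2$ estimates below use only $\|p\|\le C\|Y\|$ and $|p[j]|\ge m_j/C$. These also hold for the explicit probe
\[
p(t+\tfrac52)=(1-2|t|)_+^2\sum_k|Y[k]|\,e^{\mathrm i\pi kt/2},
\]
because the Fourier transform $4(\omega-\sin\omega)/\omega^3$ of $(1-|t|)_+^2$ is at least a constant times $(1+\omega^2)^{-1}$. The choice of signs is needed only for supremum bounds.
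\end{rem}

On $[2,5]$ the controller applies $U=p$. Fix a set $\M\subset\M_*$ that contains the triple of the plant and is closed, with the weak-$*$ topology for $\theta$. The choice $\M=\M_*$ is always allowed. At $t=5$ the identifier selects
\begin{equation}\label{eq:fit}
(\hat\theta,\hat b,\hat h)\in\operatorname*{argmin}_{\M}\ \|\hat D*y-\hat N*U\|_{(1,5)},
\end{equation}
where $\hat D=\delta_0-\hat\theta$ and $\hat N=\hat b\,\delta_{\hat h}$. A minimizer exists, because $\M$ is compact and the residual depends continuously on the triple in the weak topology of $L^2(1,5)$. The previous estimate is kept if it is a minimizer; otherwise any minimizer may be taken. For $\M=\M_*$, the problem is convex once $\hat h$ and the sign of $\hat b$ are fixed.

The gain kernel is
\begin{equation}\label{eq:kernel}
\breve K=\hat D*Q-\delta_0,\qquad Q=\one_{[0,4)}\sum_{j\ge0}\hat\theta^{*j},
\end{equation}
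and the nominal control over the whole cycle is
\begin{equation}\label{eq:U}
U=p+\breve K*g,
\end{equation}
where
\begin{equation}\label{eq:g}
g=p-\hat b^{-1}\delta_{-\hat h}*\psi,\qquad \psi=\one_{[2,3]}\,(\hat D*Y).
\end{equation}
We have $\supp g\subset[1,3]$, and Lemma~\ref{lem:kernel} shows $\supp\breve K\subset[4,5]$. So the correction $\breve K*g$ acts on $[5,8]$, after the fit. On each phase the input is fixed by earlier data, and the closed-loop solution exists for all time.

\section{Neural Operator for the Gain Kernel}
The sum in \eqref{eq:kernel} equals $\delta_0+R$, where $R$ solves the Volterra equation $R=\hat\theta+\hat\theta*R$. For the cascade \eqref{eq:cascade}, the backstepping kernel equations of \citet{lyu} reduce to this same equation on a shorter interval. We now bound $\breve K$ and approximate it.

\begin{lem}\label{lem:kernel}
\textit{(Existence and bounds for the kernel)} For each triple in $\M_*$, the series $\hat D^{-1}=\sum_{j\ge0}\hat\theta^{*j}$ is a convolution inverse of $\hat D$ supported in $[0,\infty)$. Moreover, $\supp\breve K\subset[4,5]$ and
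\begin{equation}\label{eq:kb}
\|\hat D\|_{\TV}+\|\one_{[0,9]}\hat D^{-1}\|_{\TV}+\|\breve K\|_{\TV}\le C .
\end{equation}
On a set of such $\hat\theta$ with uniformly bounded densities, $\hat\theta\mapsto\breve K$ is Lipschitz from $L^1(0,1)$ to $C[4,5]$.
\end{lem}
\begin{pf}
The weighted norm in \eqref{eq:class} is submultiplicative. So the series converges in that norm, and its sum has norm at most $2$. This gives $\|\one_{[0,9]}\hat D^{-1}\|_{\TV}\le2e^{9\sigma}$. Together with $\|\hat D\|_{\TV}\le1+e^\sigma$, it proves \eqref{eq:kb}. By \eqref{eq:kernel}, $\breve K$ is supported in $[0,5]$. It also equals $-\hat D*(\one_{[4,\infty)}\hat D^{-1})$, which is supported in $[4,\infty)$.

If $\hat\theta$ has a bounded density, so does $R=\hat\theta*\hat D^{-1}$ on $[0,4]$. On $[4,5]$ we then have $\breve K=-\hat\theta*(\one_{[0,4)}R)$, which is continuous. For two estimates,
\[
R_1-R_2=\hat D_1^{-1}*(\hat\theta_1-\hat\theta_2)*\hat D_2^{-1}.
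\]
With the norms of $R_1$ and $R_1-R_2$ taken on $(0,4)$, the difference of the kernels is at most
\[
\|\hat\theta_1-\hat\theta_2\|_{L^1}\|R_1\|_\infty+\|\hat\theta_2\|_\infty\|R_1-R_2\|_{L^1}.
\]
The Lipschitz bound follows from \eqref{eq:kb}. \qed
\end{pf}

\begin{thm}\label{th:uat}
{\em [DeepONet approximation \citep{chen,lu,deng}]} Let $\mathcal P$ be a compact subset of $C([0,1];\R^k)$, let $I$ be a compact interval, and let $\mathcal G:\mathcal P\to C(I)$ be continuous. For every $\E>0$ there is a DeepONet $\hat{\mathcal G}$ with $|\hat{\mathcal G}(P)(s)-\mathcal G(P)(s)|\le\E$ for all $P\in\mathcal P$ and $s\in I$.
\end{thm}

\begin{thm}\label{th:no}
{\em [A NO for the gain kernel]} Let $\mathcal P$ be a family of plants satisfying Assumption~\ref{as:bounds}, with $q=0$, whose coefficients $(\Lambda,\Sigma,r,\beta)$ form a compact set of continuous functions. Their triples form a closed set $\M\subset\M_*$. For every $\E>0$ there is a DeepONet that maps the coefficients of each plant in $\mathcal P$ to a function $\hat K$ on $[4,5]$ with
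\begin{equation}\label{eq:acc}
\|\hat K-\breve K\|_{\TV}\le\E,
\end{equation}
where $\breve K$ is the kernel \eqref{eq:kernel} of that plant's triple.
\end{thm}
\begin{pf}
By Lemma~\ref{lem:io}(c), $\M$ is a continuous image of a compact set. By Lemmas~\ref{lem:io}(c) and~\ref{lem:kernel}, the map from coefficients to $\breve K\in C[4,5]$ is continuous. Apply Theorem~\ref{th:uat}, and integrate the error over $[4,5]$. \qed
\end{pf}

In this setting \eqref{eq:fit} is a minimization over $\mathcal P$. The network is evaluated once per cycle, at a minimizing plant.

\section{Stabilization under Exact and DeepONet-Approximated Kernels}
We now replace \eqref{eq:U} by
\begin{equation}\label{eq:UNO}
U=p+\hat K*g ,
\end{equation}
where in each cycle $\hat K$ is any real measure on $[4,5]$ satisfying \eqref{eq:acc}. The case $\E=0$ is the nominal controller. The restrictions in Theorem~\ref{th:no} serve only to produce a network and are not assumed here.

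\begin{thm}\label{th:main}
{\em [Stabilization with linear disturbance gain]} There is $C_0\ge1$, depending only on $n,M,T$, with the following property. Let \eqref{eq:p1}--\eqref{eq:p4} satisfy Assumption~\ref{as:bounds}, and let the closed set $\M\subset\M_*$ contain its triple. Apply the probe \eqref{eq:probe}, the identifier \eqref{eq:fit} and the law \eqref{eq:UNO} with $0\le\E\le1$. Put $t_l=9lT$. Then for all $w(0)\in L^2$, all $d$, all $l\ge0$ and all $t\in[t_l,t_{l+1}]$,
\begin{align}
\|w(t)\|+\|U\|_{(t_l,t)}&\le C_0\big(\|w(t_l)\|+\|d\|_{(t_l,t)}\big),\label{eq:within}\\
\|w(t_{l+1})\|&\le C_0\big(\E\|w(t_l)\|+\|d\|_{(t_l,t_{l+1})}\big).\label{eq:across}
\end{align}
Moreover, the following hold for $t\ge0$ and $l=\lfloor t/(9T)\rfloor$.

(i) If $\E=0$, then
\[
\|w(t)\|\le C_0\one_{[0,9T)}(t)\|w(0)\|+2C_0^2\|d\|_{((t-18T)^+,\,t)} .
\]
(ii) If $0<\E<\E_0:=1/(2C_0)$, then
\[
\|w(t)\|\le C_0(C_0\E)^l\|w(0)\|+3C_0^2\sup_{0\le s\le t}\|d\|_{((s-9T)^+,\,s)} .
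\]
(iii) If $d=0$ and $w(0)$ is bounded, then, with $0^0=1$,
\[
\|w(t)\|_\infty+\|U\|_{L^\infty(t_l,t_{l+1})}\le C_0(C_0\E)^l\|w(0)\|_\infty .
\]
\end{thm}

\begin{pf}
We work in the local time of one cycle and write $\eta=\|d\|_{(0,9)}$. The bounds \eqref{eq:kb} apply to both the true and the estimated triple.

\par (a) Bounds within the cycle.
\par Lemma~\ref{lem:energy} on $(0,2)$ gives $\|Y\|\le C(\|w(0)\|+\eta)$. By \eqref{eq:probe}, \eqref{eq:g}, \eqref{eq:kb} and $\E\le1$,
\begin{equation}\label{eq:size}
\|p\|+\|g\|+\|U\|\le C\|Y\|\le C(\|w(0)\|+\eta).
\end{equation}
A second use of Lemma~\ref{lem:energy} bounds $\|w(t)\|$ in the same way. By causality we may set $d=0$ after time $t$, which proves \eqref{eq:within}.

In steps (b)--(d) we take $\hat K=\breve K$.

\par (b) The model error is small on the probe.
\par Define
\begin{gather*}
e=D*y-N*U,\qquad \hat e=\hat D*y-\hat N*U,\\
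\Delta=\hat D*N-D*\hat N .
\end{gather*}
The measure $\Delta$ is supported in $[0,2]$, and $\|\Delta\|_{\TV}\le C$. The true triple competes in \eqref{eq:fit}, so \eqref{eq:io} gives
\begin{equation}\label{eq:res}
\|\hat e\|_{(1,5)}\le\|e\|_{(1,9)}\le C\eta .
\end{equation}
Since convolution is commutative, $y$ can be eliminated, as in the cross-relation method of \citet{xu}:
\[
\Delta*U=D*\hat e-\hat D*e .
\]
On $(2,5)$ the right side involves $e$ and $\hat e$ only on $(1,5)$, and the left side equals $\Delta*p$. As $\supp(\Delta*p)\subset[2,5]$, we obtain
\begin{equation}\label{eq:Dp}
\|\Delta*p\|\le C\eta .
\end{equation}

\par (c) The model error is small on the whole input.
\par Let $\zeta$ be the continuous $4$-periodic function that is $0$ on $[0,1]$, is $1$ on $[2,3]$, and is linear on $[1,2]$ and on $[3,4]$. Its Fourier coefficients satisfy $|\zeta_k|\le C/(1+k^2)$. Put $\tilde\psi=\zeta\cdot(\hat D*Y)$. Since $\hat D*Y$ is supported in $[0,3]$, we have $\supp\tilde\psi\subset[1,3]$. By \eqref{eq:m} and \eqref{eq:probe},
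\[
|\tilde\psi[j]|\le\|\hat D\|_{\TV}\sum_k|\zeta_{j-k}|\,|Y[k]|\le Cm_j\le C|p[j]| .
\]
Multiplying by $4|\Delta[j]|$ gives $|(\Delta*\tilde\psi)[j]|\le C|(\Delta*p)[j]|$. Both convolutions are supported in $[1,5]$. Hence \eqref{eq:parseval} and \eqref{eq:Dp} give $\|\Delta*\tilde\psi\|\le C\eta$.

On $(1,2)$ we have $\hat D*Y=\hat D*y$ and $\hat N*U=0$, so
\begin{equation}\label{eq:gap}
\hat D*Y=\hat e\quad\text{on }(1,2).
\end{equation}
Thus $\tilde\psi-\psi=\one_{(1,2)}\zeta\hat e$, which has norm at most $C\eta$ by \eqref{eq:res}. It follows that $\|\Delta*\psi\|\le C\eta$. By \eqref{eq:U} and \eqref{eq:g},
\[
\Delta*U=\Delta*p+\breve K*\big(\Delta*p-\hat b^{-1}\delta_{-\hat h}*\Delta*\psi\big),
\]
and therefore
\begin{equation}\label{eq:DU}
\|\Delta*U\|\le C\eta .
\end{equation}

\par (d) The state at the end of the cycle.
\par Define the planned output
\[
\hat y=Y+Q*\hat N*g .
\]
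The function $\hat N*g=\hat N*p-\psi$ is supported in $[2,4]$, and $Q$ in $[0,4]$. So $\hat y=y$ before time $2$, and $\hat y=0$ after time $8$. Using $\hat D*Q=\delta_0+\breve K$ and \eqref{eq:U}, we find
\begin{align*}
\check e&:=\hat D*\hat y-\hat N*U=\hat D*Y+\hat N*g-\hat N*p\\
&\phantom{:}=\hat D*Y-\psi=\one_{[0,2)}\,(\hat D*Y).
\end{align*}
By \eqref{eq:gap} and \eqref{eq:res}, $\|\check e\|_{(1,9)}\le C\eta$. The definitions of $e$, $\check e$ and $\Delta$ give
\[
D*\hat D*(y-\hat y)=\hat D*e-D*\check e+\Delta*U .
\]
The left side vanishes before time $2$. On $(2,9)$ the right side involves $e$ and $\check e$ only on $(1,9)$, so by \eqref{eq:res} and \eqref{eq:DU} its norm there is at most $C\eta$. Convolving with $D^{-1}*\hat D^{-1}$ and using \eqref{eq:kb}, we get $\|y-\hat y\|_{(0,9)}\le C\eta$. In particular $\|y\|_{(8,9)}\le C\eta$. Since $U=0$ on $(8,9)$, \eqref{eq:obs} gives
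\begin{equation}\label{eq:exact}
\|w(9)\|\le C\eta\qquad\text{if }\hat K=\breve K .
\end{equation}

\par (e) The kernel error.
\par The data on $[0,5]$ do not depend on $\hat K$, so neither do $p$, $g$ and $\breve K$. By linearity of the plant, $w=w^\circ+w^\dagger$. Here $w^\circ$ is the solution under \eqref{eq:U} with the same initial state and disturbance. The term $w^\dagger$ is the undisturbed response, from the zero state, to the input $(\hat K-\breve K)*g$. By Lemma~\ref{lem:energy} and \eqref{eq:size},
\[
\|w^\dagger(9)\|\le C\E\|g\|\le C\E(\|w(0)\|+\eta).
\]
Adding \eqref{eq:exact} for $w^\circ$ proves \eqref{eq:across}.

\par (f) Iteration and pointwise bounds.
\par Statement (i) follows from \eqref{eq:within} on the current cycle and \eqref{eq:across} on the preceding one. For (ii), iterate \eqref{eq:across}, sum the geometric series with ratio $C_0\E<1/2$, and apply \eqref{eq:within}.

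Let $d=0$. By Lemma~\ref{lem:energy} and \eqref{eq:probe}, the supremum norms of $Y$, $p$, $g$, $U$ and $w$ over the cycle are at most $C\|w(0)\|_\infty$. Also $w^\circ(9)=0$ by \eqref{eq:exact}, so
\[
\|w(9)\|_\infty=\|w^\dagger(9)\|_\infty\le C\E\|g\|_\infty\le C\E\|w(0)\|_\infty .
\]
We choose $C_0$ larger than these constants as well. Iteration then gives (iii). \qed
\end{pf}

For $\E<\E_0$, $d=0$ and bounded initial data, statement (iii) shows that $\|w\|$ and $\|w\|_\infty$ are bounded, square integrable in time and convergent to zero. These are the conclusions of \citet{lyu} and \citet{lv} for the plant state. In contrast to \eqref{eq:old}, our bounds are linear in the initial state and contain no parameter error.

\begin{rem}
As in \citet{shahab}, a linear gain implies tolerance to drift, for instance of the relaxation time. Suppose that on the $l$th cycle the coupling is $\Sigma_l(x)+\Pi(x,t)$. Assume that the plant with coupling $\Sigma_l$ satisfies the hypotheses of Theorem~\ref{th:main}, and that $\gamma:=6\sqrt T\,C_0\sup|\Pi|\le1$. Count $\Pi w$ as an extra disturbance. By \eqref{eq:within}, $\|w\|\le2C_0(\|w(t_l)\|+\|d\|_{(t_l,t_{l+1})})$ on the cycle. Then \eqref{eq:across} gives
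\[
\|w(t_{l+1})\|\le C_0(\E+\gamma)\|w(t_l)\|+2C_0\|d\|_{(t_l,t_{l+1})} .
\]
No relation between $\Sigma_l$ and $\Sigma_{l+1}$ is needed.
\end{rem}

\section{Consequences for the Traffic Model}
Theorem~\ref{th:main} applies directly to \eqref{eq:arz} when $\tau$ and the slope $V'(\rho^*)$ are unknown, given a positive lower bound for $\tau$ and positive lower and upper bounds for the speeds. For the $600$\,m road of \citet{lyu}, the wave speeds are $10$\,m/s and $20$\,m/s, so one may take $T=90$\,s and a cycle of $810$\,s. We report no simulations. We instead prove two further facts about the cascade \eqref{eq:cascade}.

Let $\lambda,\mu$ and $r\ne0$ be known, let $T=1/\lambda+1/\mu$, and let $|c|\le\bar c$. In units with $T=1$, the proof of Lemma~\ref{lem:io} gives $\Phi_1(x)=r\delta_x$ and
\begin{equation}\label{eq:thetac}
\theta(ds)=\mu^{-1}r\,c(s)\,ds,\qquad b=1,\qquad h=1/\mu .
\end{equation}
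In this section $\M$ consists of the triples \eqref{eq:thetac}, with $c$ ranging over the ball $\|c\|_\infty\le\bar c$ or over a subset of it that is compact in $C[0,1]$. The identifier thus returns an estimate $\hat c$.

\begin{cor}
\textit{(Exact identification)} If $d=0$ and $\|y\|_{(0,2T)}>0$, then $\hat c=c$ almost everywhere from time $5T$ on.
\end{cor}
\begin{pf}
By \eqref{eq:Dp}, $\Delta*p=0$, and by \eqref{eq:probe} no $p[j]$ vanishes. So $\Delta[j]=0$ for all $j$. As $\supp\Delta\subset[0,2]$, this gives $\Delta=(\theta-\hat\theta)*\delta_h=0$. In later cycles the true triple has zero residual and is kept. \qed
\end{pf}

\begin{prop}\label{prop:sharp}
\textit{(Growth of the noise gain)} Put $\kappa=\lambda|r|/(\mu(\lambda+\mu))$.

(a) In the setting of this section, Theorem~\ref{th:main} holds with $C_0\le e^{C_1(1+\bar c)}$, where $C_1$ depends only on $\lambda,\mu,r$.

(b) Let $\kappa\bar c\ge3$, and let the only disturbance be $\nu$. Suppose that a deterministic causal feedback $y\mapsto U$ has two properties. For $c=0$ and $w(0)=0$, it gives $\|U\|_{(0,t)}\le\Gamma\|\nu\|_{(0,t)}$ for all $t$ and $\nu$. For $c\equiv\bar c\operatorname{sign}r$, $\nu=0$ and each bounded $w(0)$, it gives $\sup_t\|y\|_{(t,t+T)}<\infty$. Then
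\[
\Gamma\ge e^{\kappa\bar c/2}/16 .
\]
\end{prop}
\begin{pf}
(a) The weights in Lemma~\ref{lem:energy} depend only on $r$. The Gronwall rates in Lemmas~\ref{lem:energy} and~\ref{lem:io}, and the number of time steps for the supremum bound, are $O(1+\bar c)$. By \eqref{eq:thetac} we may take $\bar b=1$ and $\sigma=1+2|r|\bar c/\mu$. So the constants in Lemma~\ref{lem:energy}, \eqref{eq:io}, \eqref{eq:obs} and \eqref{eq:kb} are $e^{O(1+\bar c)}$. The proof of Theorem~\ref{th:main} combines them by a fixed number of sums and products.

(b) Both $\Gamma$ and $\kappa\bar c$ are unchanged by rescaling time, so let $T=1$. The second plant has $\theta=a\one_{[0,1]}$ with $a=|r|\bar c/\mu$. Here $ah=\kappa\bar c\ge3$, and hence $a\ge3$. Let $\chi=\one_{[0,1/a]}$, and take $u(x,0)=0$ and $v(x,0)=\chi(x/\mu)$. With signals extended by zero to $t<0$, integration along characteristics gives
\begin{equation}\label{eq:lb}
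D*y=\chi+\delta_h*U\quad\text{on }\R .
\end{equation}
Write $\|g\|_*=\|e^{-at/2}g\|$. By assumption $\|y\|_*<\infty$, so $\|U\|_*<\infty$ by \eqref{eq:lb}. The Laplace transform of $D$ is
\[
\mathcal LD(s)=(s-a+ae^{-s})/s .
\]
On the line $\operatorname{Re}s=a/2$ we have $|s-a|=|s|\ge a/2$, so $|\mathcal LD|\ge1-2e^{-a/2}\ge1/2$. Plancherel's theorem gives
\[
\|y\|_*\le2\|\chi\|_*+2e^{-ah/2}\|U\|_* .
\]
The same pair $(y,U)$ is the closed-loop response of the plant $c=0$, from the zero state, to the noise $\nu=y-\delta_h*U$. Square the gain inequality and integrate it against $ae^{-at}dt$. This gives $\|U\|_*\le\Gamma\|\nu\|_*$, and hence
\[
\|U\|_*\le\Gamma\big(2\|\chi\|_*+3e^{-ah/2}\|U\|_*\big).
\]
Suppose $\Gamma<e^{ah/2}/16$. Then $\|U\|_*\le3\Gamma\|\chi\|_*\le3\Gamma a^{-1/2}$. The function $s-a+ae^{-s}$ changes sign on $(3a/4,a)$, so $\mathcal LD$ has a zero $s_a$ there. Evaluating \eqref{eq:lb} at $s_a$ and using Cauchy--Schwarz,
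\begin{align*}
\frac1{ea}&\le\mathcal L\chi(s_a)=e^{-s_ah}|\mathcal LU(s_a)|\\
&\le e^{-ah/2}\sqrt{2/a}\,\|U\|_*<\frac{3\sqrt2}{16\,a}.
\end{align*}
This is false, since $3\sqrt2\,e<16$. \qed
\end{pf}

By \eqref{eq:within}, \eqref{eq:across} and summation over cycles, the nominal controller has both properties in (b), with $\Gamma=2C_0^2$. The smallest achievable $\Gamma$ is therefore $e^{\Theta(\bar c)}$ as $\bar c\to\infty$. In particular, no such controller with a finite $\Gamma$ works for all constant $c$, so the a priori bound cannot be dropped.

\section{Conclusion}
For linearized traffic models with unknown coefficients within known bounds, one noisy boundary sensor suffices for a fixed settling time together with a linear $L^2$ disturbance gain. A sufficiently accurate approximate kernel preserves the linear gain and gives exponential decay at a rate that grows at least logarithmically in $1/\E$. The results concern linear plants, they assume that \eqref{eq:fit} is solved exactly, and the supremum-norm estimate is proved only without disturbances. Neither the factor $9$ nor the constant $C_1$ has been optimized. Shorter cycles, numerical implementation and the quasilinear ARZ model are left for further work.

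\end{document}
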